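# Deterministic Near-Linear Algorithms for LP-Type Problems of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve any LP-type problem with $n$ constraints and fixed combinatorial dimension in deterministic time $n\log^{O(1)} n$, where the exponent depends on the dimension. The problem is accessed only through violation tests, each counted as one step. For violator spaces of fixed dimension, which need not have an objective function, we obtain deterministic time $n\,2^{O(\sqrt{\log n})}$. We apply these results, in any fixed dimension, to intersections of convex sets given by oracles and to unique sink orientations of grids.

## 1 Introduction

Eppstein [9] optimizes a linear function over an intersection of $k$ convex polyhedra by a dynamic program with two subroutines. One optimizes over three polyhedra, and the other tests a point against one polyhedron. With the polyhedra in random order the program makes $O(k\log k)$ expected calls, but its worst case bound is cubic. He asks whether this gap can be closed, and what happens in higher dimensions.

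The program uses almost no geometry. It relies on the fact that an optimum is determined by a few constraints, however complicated each may be. Sharir and Welzl [16] isolated this setting as the class of *LP-type problems*. Gärtner, Matoušek, Rüst, and Škovroň [11] removed the objective function, obtaining the larger class of *violator spaces*. When every optimum is determined by at most $d$ constraints, and $d$ is fixed, both kinds of problem can be solved in expected linear time [7, 11, 14].

To our knowledge, the deterministic bounds published in this generality have an exponent that grows linearly with $d$. Faster algorithms have needed more structure. The linear time algorithm of Chazelle and Matoušek [6] requires the sets of violated constraints to have bounded VC-dimension, together with an oracle that enumerates them. Arbitrary convex constraints fail this requirement even in the plane. Chan [4] handles planar convex constraints with $O(n\log n)$ geometric primitives, and Reichling [15] uses geometric searching for polyhedra in $\mathbf R^3$.

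Barba, Milatz, Nummenpalo, and Thomas [3] studied unique sink orientations of grids as a special case of this derandomization problem. For these, Sun, Zhang, and Zhang [17] obtain $O(n\,2^{2\sqrt{\log n}})$ edge queries in two dimensions, and $O(n^{\lceil d/2\rceil})$ vertex queries in $d$ dimensions.

### 1.1 New Results

All of the following algorithms are deterministic. The dimension is fixed, and all hidden constants, including those in exponents, may depend on it.

- We solve any LP-type problem in time $n\log^{O(1)}n$, using only unit cost violation tests. We make no assumption on degeneracy or VC-dimension, and need no primitive for comparing objective values.
- We solve any violator space in time $n\,2^{O(\sqrt{\log n})}$ in the same model.
- We optimize a linear function over the points, or the integer points, common to $n$ closed convex subsets of a box. This takes $n\log^{O(1)}n$ membership tests and optimizations over constantly many sets. Thus, in the setting of Eppstein's dynamic program, randomization saves at most a polylogarithmic factor in any fixed dimension.
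- We find the sink of a unique sink orientation of a grid, with side lengths summing to $n$, using $n\,2^{O(\sqrt{\log n})}$ edge queries. For acyclic orientations $n\log^{O(1)}n$ queries suffice.

Our main algorithm keeps a small set $B$ of constraints whose value never decreases. Call a set *low* if its value is at most that of $B$. A low set, taken together with $B$, forms a problem of smaller dimension. If we make a suitable family of small overlapping sets low, then most of the constraints together become low, although we are not told which ones. The main point is that finding them is another instance of the same task, on about $\sqrt n$ bundles of constraints. Its base cases can be handled by the algorithm for the smaller dimension. The resulting recursion has depth $O(\log\log n)$ and loses a constant factor per level.

Several ingredients are known. Sampling and reweighting come from Clarkson [7] and Gärtner and Welzl [12], and we use reweighting as in boosting [10]. Lemma 4 is related to Lovász's colorful Helly theorem (see [2]) and to selection lemmas for abstract convexity [1, 13]; we give a direct proof. Testing subproblems against the current best value is the basis of Chan's randomized optimization technique [5].

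## 2 Preliminaries

A *violator space* consists of a set $H$ of $n$ constraints and, for each $G\subseteq H$, a set $V(G)\subseteq H\setminus G$ of *violators* of $G$. It must satisfy *locality*: if $F\subseteq G$ and $G\cap V(F)=\emptyset$, then $V(G)=V(F)$.

The space has *dimension at most $d$* if every $G$ has a subset $J$ with $|J|\le d$ and $G\cap V(J)=\emptyset$. We call any such $J$ a *basis* of $G$, without requiring minimality. Our task is to find a basis of $H$. By locality,

$$\text{if } J \text{ is a basis of } G \text{ and } J\subseteq F\subseteq G, \text{ then } V(J)=V(F)=V(G). \tag{1}$$

An *LP-type problem* assigns each $G\subseteq H$ a value $w(G)$ in a totally ordered set, and $h$ violates $G$ if $w(G\cup\{h\})>w(G)$. For $F\subseteq G$ we require $w(F)\le w(G)$, and that $F$ and $G$ have the same violators when equality holds. This defines a violator space [11, Proposition 13], in which

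$$\text{if } F\cap V(G)=\emptyset, \text{ then } w(F\cup G)=w(G) \tag{2}$$

[11, Lemma 11]. In particular, a set has the same value as each of its bases.

A *violation test* decides whether $h\in V(J)$, for a set $J$ with $|J|\le d$. We work on a RAM with $O(\log n)$-bit words and count each test as one step. Exhaustive search finds a basis of $G$ in time $O((|G|+1)^{d+1})$, after which (1) lets us test violations of $G$ itself. Logarithms are binary, and $[N]=\{1,\dots,N\}$.

The following fact underlies the sampling lemma of [7, 12].

**Lemma 1.** *For any sets $C,G_1,\dots,G_\ell\subseteq H$, at most $d$ indices $i$ have the property that $G_i$ contains a violator of $C\cup\bigcup_{j\ne i}G_j$.*

**Proof:** Let $J$ be a basis of the union of all the sets. For each member of $J\setminus C$, mark one index $i$ whose set contains it. If $i$ is unmarked, then $C\cup\bigcup_{j\ne i}G_j$ contains $J$. By (1) it has the same violators as the whole union, and none of these lies in $G_i$. □

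For $S,U\subseteq H$, let $S/U$ be the space on $S$ in which $F$ has violators $V(F\cup U)\cap S$. This is again a violator space. In the LP-type case it is an LP-type problem, with values $w(F\cup U)$.

**Lemma 2.** *Let $d\ge1$. Then $S/U$ has dimension at most $d-1$ in each of the following cases.*

*(a) The space is an LP-type problem and $w(S)\le w(U)$.*

*(b) For each $J\subseteq S$ with $|J|\le d$, some $B\subseteq U$ has $J\cap V(B)=\emptyset$.*

**Proof:** Let $F\subseteq S$, and let $J$ be a basis of $F\cup U$. If $J$ meets $U$, then $J\setminus U$ has at most $d-1$ members, and by (1) it is a basis of $F$ in $S/U$.

Otherwise $J\subseteq F$. We show that $F\cap V(U)=\emptyset$, so that the empty set is a basis of $F$ in $S/U$. In case (a), this follows from $w(F\cup U)=w(J)\le w(S)\le w(U)$. In case (b), take the set $B$ given for $J$. Locality gives $V(B)=V(B\cup J)$, and (1) gives $V(B\cup J)=V(F\cup U)$. So no member of $U$ violates $B$, and locality gives $V(U)=V(B)=V(F\cup U)$. □

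Both of our theorems are proved by induction on $d$. For $d=0$ the empty set is a basis. Assume from now on that $d\ge1$, and that problems of dimension at most $d-1$ in the class under consideration can be solved in time $O((m+1)f)$ when they have $m\le n$ constraints. Here $f=f(n)\ge1$.

We define a subroutine $\mathrm{Attempt}(S,U)$. It removes repetitions from $S$, and runs the algorithm for dimension $d-1$ on $S/U$, simulating each test by exhaustive search. It stops that algorithm if it gets stuck or exceeds its time bound. If a set $J\subseteq S$ of at most $d-1$ constraints is returned, it checks that no member of $S$ violates $J\cup U$. If so, the attempt *succeeds* and returns a basis of $J\cup U$, which is then also a basis of $S\cup U$. In all other cases it *fails*.

An attempt takes time $O((|S|+1)(|U|+1)^{d+1}f)$ and never returns a wrong answer. It succeeds whenever Lemma 2 applies.

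## 3 Overlapping Subproblems

Fix the constants

$$\mu=36d^3,\qquad L=2d\mu,\qquad \kappa=\mu^{L-1},\qquad \epsilon=\frac1{18d(\kappa+1)}.$$

For an integer $N$, a *word* is a member of $[N]^\kappa$, and its coordinates are its *symbols*. There are $r=N^\kappa$ words.

Both algorithms process a list of $m\ge r$ positions in *rounds*. Each position $p$ has a weight $\omega_p$, initially 1, and $W$ denotes the current total weight. A round begins with the following *layout*.

Put $g=\lceil 2m/r\rceil$ and $M=rg$, so that $2m\le M\le 3m$. Make $\lceil m\omega_p/W\rceil$ copies of each position $p$. This gives at most $2m$ copies, and we add arbitrary further copies until there are $M$. Call the copies *entries*, and divide them into $r$ *bundles* of $g$ entries, one bundle for each word. For $x\in[N]$, let $P_x$ be the list of all entries in bundles whose word contains $x$. A word has at most $\kappa$ distinct symbols, and a symbol occurs in at most $\kappa N^{\kappa-1}$ words, so

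$$\sum_x|P_x|\le\kappa M,\qquad |P_x|\le 3\kappa m/N. \tag{3}$$

During the round some entries are *deleted*. A position is *missed* if all of its copies are deleted. At the end of the round, we double the weights of the missed positions. After $2d\rho$ rounds, where $\rho$ is a positive integer, we *keep* the positions that were missed fewer than $2\rho$ times.

**Lemma 3.** *Suppose that at most $M/(9d)$ entries are deleted in each round. Then fewer than $2^{-\rho}m$ positions are not kept. Moreover, for any $d$ or fewer kept positions, there is a round in which none of them is missed.*

**Proof:** Position $p$ has at least $m\omega_p/W$ copies, so the positions missed in a round have total weight at most $(W/m)\cdot M/(9d)\le W/(3d)$. The final total weight is therefore at most
$$m\left(1+\frac1{3d}\right)^{2d\rho}\le me^{2\rho/3}<m2^\rho.$$
A position that is not kept has weight at least $4^\rho$, which proves the first claim. For the second, the given positions are missed in at most $d(2\rho-1)<2d\rho$ rounds altogether. □

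The next lemma explains the choice of layout. Suppose that each word $s$ has a set $G_s\subseteq H$. For a set or tuple $T$ of words, write $G_T=\bigcup_{s\in T}G_s$.

**Lemma 4.** *For any $C,C'\subseteq H$ there are sets $T$ and $Z$, each of at most $L$ words, such that*

*(i) some symbol occurs in every word of $T$;*

*(ii) no member of $G_Z$ violates $G_T\cup C$;*

*(iii) at most $r/(18d^2)$ words $s$ have a member of $G_s$ that violates $G_Z\cup C'$.*

**Proof:** Call a $\mu$-tuple $Z$ of words *covered* if (i) and (ii) hold for some set $T$ of at most $L$ words. We first show that at least half of all $\mu$-tuples are covered.

Fill the cells of the array $[\mu]^L$ with symbols from $[N]$. For $i\in[L]$ and $c\in[\mu]$, the cells $y$ with $y_i=c$ form a slab of $\kappa$ cells. Reading this slab in lexicographic order gives a word $s(i,c)$. Let $Z_i=(s(i,1),\dots,s(i,\mu))$.

For a cell $y$, let $T(y,i)=\{s(j,y_j):j\ne i\}$. Every word in this set contains the symbol written in cell $y$. Call $(y,i)$ *essential* if $G_{s(i,y_i)}$ contains a violator of $G_{T(y,i)}\cup C$. By Lemma 1, each cell is in at most $d$ essential pairs, so there are at most $d\mu^L$ such pairs.

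Now let $y$ move along a line of cells in direction $i$. The set $T(y,i)$ stays fixed, while $s(i,y_i)$ runs through $Z_i$. If no pair $(y,i)$ on this line is essential, then $T(y,i)$ shows that $Z_i$ is covered. Hence each uncovered $Z_i$ accounts for at least $\mu^{L-1}$ essential pairs, one for each line. It follows that at most $d\mu=L/2$ of the $Z_i$ are uncovered, however the array was filled.

Fill the array independently and uniformly at random. The slabs in one direction are disjoint, so each $Z_i$ is a uniformly random $\mu$-tuple of words. Taking expectations, a random $\mu$-tuple is covered with probability at least $1/2$.

Finally, let $\beta(Z)$ be the fraction of words $s$ for which $G_s$ contains a violator of $G_Z\cup C'$. Apply Lemma 1 to $C'$ and the sets of $\mu+1$ independent random words. By symmetry, the last set contains a violator of the rest with probability at most $d/(\mu+1)$. This probability is the expected value of $\beta(Z)$. So some covered $Z$ has $\beta(Z)\le 2d/(\mu+1)<1/(18d^2)$. □

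## 4 LP-Type Problems

We maintain one global set $B$ of at most $d$ constraints, initially empty. It is only ever replaced by a basis of a set containing it, so $w(B)$ never decreases. A set $S$ is *low* if $w(S)\le w(B)$. Subsets of low sets are low, a low set stays low, and a set is low if one of its bases is. Once $H$ is low, $B$ is a basis of $H$.

**Lemma 5.** *Suppose that, for every symbol $x$, the union of the sets $G_s$ over the words $s$ containing $x$ is low. Then $G_F$ is low for some set $F$ containing all but at most $r/(18d^2)$ words.*

**Proof:** Apply Lemma 4 with $C=C'=\emptyset$. By (i), $G_T$ is low. By (ii) and (2), $w(G_Z)\le w(G_Z\cup G_T)=w(G_T)$, so $G_Z$ is low. Let $F$ consist of the words $s$ for which $G_s$ contains no violator of $G_Z$. By (2), $w(G_F)\le w(G_F\cup G_Z)=w(G_Z)$. Property (iii) bounds the number of other words. □

To make this statement constructive, we organize the computation into *sessions*. A session has a fixed collection of *items*, each a set of constraints. All items are initially *live*. An item that *dies* remains dead for the rest of its session. The items of the *root session* are the $n$ single constraints.

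To *probe* at most $d$ items of a session, let $S$ be the union of the live ones among them.

- In the root session, replace $B$ by a basis of $S\cup B$, found by exhaustive search.
- In any other session, call $\mathrm{Attempt}(S,B)$. If it succeeds, replace $B$ by the result. If it fails, all the probed items die.

In each case, the probed items that remain live have a low union afterwards. No item of the root session ever dies.

**Lemma 6.** *Suppose that, when a session begins, all but $b$ of its items have a low union. Then at most $db$ of its items ever die.*

**Proof:** By Lemma 2(a), a probe cannot fail if $S$ is low. So each failing probe kills at least one of the $b$ exceptional items that was still live. There are at most $b$ such probes, and each kills at most $d$ items. □

This bound does not depend on the number of probes. It is the reason that many overlapping recursive calls can share a session without multiplying their losses.

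The procedure $\mathrm{Sift}(A)$ takes a list $A$ of $m$ items from one session, possibly with repetitions, and returns a set of positions of $A$. Put $m_0=(6\kappa)^{4\kappa}$.

If $m\le m_0$, it probes the items at every set of at most $d$ positions, and returns all positions. Otherwise, it sets $N=\lfloor m^{1/(2\kappa)}\rfloor$ and $\rho=\lceil\log(1/\epsilon)\rceil$, and performs $2d\rho$ rounds of the following steps.

1. Form the layout of Section 3.
2. For each $x\in[N]$, call $\mathrm{Sift}(P_x)$ in the current session. Then delete every entry that was passed to one of these calls but not returned by it.
3. For each word $s$, let $G_s$ be the union of the live items at the undeleted entries of bundle $s$. Begin a new session whose $r$ items are the sets $G_s$, and call Sift on the list of these items.
4. Delete all entries of each bundle whose item died in the new session or was not returned in step 3. Close the new session, and double the weights of the missed positions.

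It then returns the kept positions. Note that the death of an item in the *current* session does not cause its entries to be deleted, and a returned position may hold a dead item.

Since $N\ge m^{1/(2\kappa)}/2$ and $m>m_0$, (3) gives

$$|P_x|\le 6\kappa\, m^{1-1/(2\kappa)}\le m^{1-1/(4\kappa)},\qquad r\le\sqrt m\le m^{1-1/(4\kappa)}. \tag{4}$$

So every recursive call has a shorter list.

**Lemma 7.** *In any session, $\mathrm{Sift}(A)$ returns all but at most $\epsilon m$ positions. When it returns, the live items at the returned positions have a low union.*

**Proof:** We use induction on $m$, over all sessions at once. Once the live items at some set of positions have a low union, this remains true, because items never revive and $w(B)$ never decreases.

Suppose $m\le m_0$. A basis of the union of the surviving items lies within at most $d$ of them. Those items were probed together and survived, so the basis is low. Hence the whole union is low.

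Now suppose $m>m_0$, and consider one round. By induction and (3), step 2 deletes at most $\epsilon\kappa M$ entries. Also by induction, for each $x$ the live items at the undeleted entries of $P_x$ have a low union. Thus the sets $G_s$ of step 3 satisfy the hypothesis of Lemma 5.

By Lemmas 5 and 6, at most $r/(18d)$ items die in the new session. By induction, at most $\epsilon r$ are not returned. Bundles have equal size, so the number of entries deleted in the round is at most

$$\left(\epsilon\kappa+\epsilon+\frac1{18d}\right)M=\frac{M}{9d}.$$

Lemma 3 now shows that at most $2^{-\rho}m\le\epsilon m$ positions are not kept.

By induction, the items of the new session that are live and returned have a low union. This union contains every live item of the current session that has an undeleted entry. So, at the end of each round, the live items at the positions not missed in that round have a low union.

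Finally, let $S$ be the union of the live items at the kept positions, and let $J$ be a basis of $S$. Then $J$ lies within the live items at $d$ or fewer kept positions. By Lemma 3, some round missed none of these positions. Therefore $J$ is low, and so is $S$. □

**Theorem 1.** *For each fixed $d$, an LP-type problem with $n$ constraints and dimension at most $d$ can be solved deterministically in time $n\log^{O(1)}n$, using only violation tests.*

**Proof:** Call Sift on the $n$ items of the root session. In this outermost call only, take $\rho=\lceil\log n\rceil$. The proof of Lemma 7 applies, and by Lemma 3 every position is returned. No item of the root session dies, so $H$ is low at the end, and $B$ is a basis of $H$.

To bound the time, give each session a *width* $\sigma$, so that its items are stored as lists of at most $\sigma$ constraints. The root session has width 1. A session begun in step 3, from one of width $\sigma$, has width $g\sigma$. The *volume* of a call is its list length times the width of its session.

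A base case makes $O(1)$ probes, each taking time $O(\sigma f)$. A round takes time $O(m\sigma)$, apart from its recursive calls. So each call other than the outermost one takes time $O(f)$ per unit of volume, apart from its recursive calls.

In one round, the calls of step 2 have total volume at most $\kappa M\sigma$, and the call of step 3 has volume $rg\sigma=M\sigma$. Together this is at most $3(\kappa+1)m\sigma$. The outermost call thus spends time $O(n\log n)$, and its children have total volume $O(n\log n)$. At each later level, the total volume grows by at most the constant factor

$$K=6d(\kappa+1)\lceil\log(1/\epsilon)\rceil.$$

By (4), the logarithm of the list length shrinks by a factor $1-1/(4\kappa)$ at each level, so there are $O(\log\log n)$ levels. The total time is

$$O(nf\log n)\cdot K^{O(\log\log n)}=nf\log^{O(1)}n.$$

By induction on the dimension, $f=\log^{O(1)}n$. □

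## 5 Violator Spaces

Lemma 5 compares $G_Z$ with $G_T$, and $G_T$ with $B$, and concludes by transitivity. In a violator space such comparisons can form cycles. We instead carry out the two steps explicitly, trying every choice of $T$ and then every choice of $Z$. This forces us to use a smaller $N$.

Fix $N=6\kappa\cdot2^{\lceil\sqrt{\log n}\rceil}$ for the whole recursion. The procedure $\mathrm{Approx}(A)$ takes a list of $m$ constraints, possibly with repetitions. If $m\le r$, it returns a basis of these constraints, found by exhaustive search. Otherwise, it sets $\rho=\lceil\log(1/\epsilon)\rceil$ and performs $2d\rho$ rounds of the following steps.

1. Form the layout of Section 3.
2. For each $x\in[N]$, compute $B_x=\mathrm{Approx}(P_x)$, and mark the entries of $P_x$ that violate $B_x$. Let $G_s$ consist of the constraints at the unmarked entries of bundle $s$, and let $C=\bigcup_xB_x$.
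3. Call $\mathrm{Attempt}(G_T,C)$ for every set $T$ of at most $L$ words. Let $C'$ be the union of the bases returned.
4. Call $\mathrm{Attempt}(G_Z,C')$ for every set $Z$ of at most $L$ words. Among the bases returned, choose one, $E$, violated by the fewest entries.
5. Delete exactly the entries that violate $E$, and double the weights of the missed positions.

Let $S$ consist of the constraints at the kept positions, and let $U$ be the union of the sets $E$ from all rounds. The procedure returns the result of $\mathrm{Attempt}(S,U)$.

**Lemma 8.** *$\mathrm{Approx}(A)$ returns a set of at most $d$ constraints that is violated at no more than $\epsilon m$ positions of $A$.*

**Proof:** We use induction on $m$, the base case being immediate. By induction and (3), step 2 marks at most $\epsilon\kappa M$ entries. Take the sets $T$ and $Z$ that Lemma 4 provides for the computed $C$ and $C'$.

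The words of $T$ share a symbol $x$, so no member of $G_T$ violates $B_x\subseteq C$. By Lemma 2(b), $\mathrm{Attempt}(G_T,C)$ succeeds. It returns a basis $E_T\subseteq C'$ of $G_T\cup C$.

By Lemma 4(ii) and (1), no member of $G_Z$ violates $E_T$. So, by Lemma 2(b) again, $\mathrm{Attempt}(G_Z,C')$ succeeds. By Lemma 4(iii), its result is violated by at most $M/(18d^2)$ unmarked entries. Hence step 5 deletes at most

$$\left(\epsilon\kappa+\frac1{18d^2}\right)M\le \frac{M}{9d}$$

entries, and Lemma 3 applies.

A position is missed exactly when its constraint violates that round's set $E$. So, for any $J\subseteq S$ with $|J|\le d$, some $E\subseteq U$ has no violator in $J$. By Lemma 2(b), the final attempt succeeds. Its result has no violator in $S$, and at most $\epsilon m$ positions are not kept. □

**Theorem 2.** *For each fixed $d$, a violator space with $n$ constraints and dimension at most $d$ can be solved deterministically in time $n\,2^{O(\sqrt{\log n})}$, using only violation tests.*

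**Proof:** Call Approx on $H$, with $\rho=\lceil\log n\rceil$ in the outermost call. Unless this call is a base case, Lemma 3 gives $S=H$. Either way the result is a basis of $H$.

A call makes $N^{O(1)}$ attempts. Each has a first argument of size at most $m$ and a second argument of size $N^{O(1)}$. These bounds include the outermost call, because $\log n=O(N)$. So a call takes time $mfN^{O(1)}$, apart from its recursive calls. The same bound holds for base cases.

By (3), list lengths shrink by a factor of at least $2^{\sqrt{\log n}}$ per level, so there are $O(\sqrt{\log n})$ levels. The total length grows by a factor $O(\log n)$ at the first level and $O(1)$ at each later one. The total time is therefore $nf\,2^{O(\sqrt{\log n})}$. By induction on the dimension, $f=2^{O(\sqrt{\log n})}$. □

## 6 Applications

We first return to the setting of [9]. Order points by a linear objective function, breaking ties lexicographically, and call the first point of a set its *optimum*.

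**Corollary 1.** *Fix $D$, and let $n$ closed convex subsets of a compact box in $\mathbf R^D$ be given. Suppose we can test whether a point lies in one of the sets, and can find the optimum of the intersection of the box with any $D+1$ or fewer sets, or report that it is empty. Then $n\log^{O(1)}n$ such operations suffice, deterministically, to find the optimum of the whole intersection or report that it is empty. The same holds for integer points, with $2^D$ in place of $D+1$ and a subroutine that finds integer optima.*

**Proof:** Let $w(G)$ be the optimum of the intersection of the box with the sets in $G$, or $\infty$ if there is none. This is an LP-type problem. A violation test takes one optimization and at most one membership test.

The points of the box that precede $w(G)$ form a convex set $Q$, and the sets of $G$ have no common point in $Q$. By Helly's theorem, some $D+1$ or fewer of them have none, and these form a basis of $G$. For integer points we use Doignon's theorem [8]: if finitely many convex sets in $\mathbf R^D$ have no common integer point, then some $2^D$ or fewer of them have none. Now apply Theorem 1. □

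A $d$-dimensional *grid* has vertex set $H_1\times\dots\times H_d$, where the $H_i$ are disjoint, and two vertices are adjacent when they differ in one coordinate. In a *unique sink orientation*, every subgrid obtained by restricting each $H_i$ to a nonempty subset has exactly one sink. An *edge query* reveals the orientation of one edge.

**Corollary 2.** *Fix $d$, and let $n=\sum_i|H_i|$. The sink of a unique sink orientation can be found deterministically with $n\,2^{O(\sqrt{\log n})}$ edge queries. If the orientation is acyclic, $n\log^{O(1)}n$ edge queries suffice.*

**Proof:** We use the violator space of [11] on $H=\bigcup_iH_i$. If $G$ misses some of the $H_i$, its violators are the members of those sets. Otherwise $G$ spans a subgrid with a sink $v$, and $h\notin G$ violates $G$ if the edge that substitutes $h$ into $v$ is directed away from $v$.

Locality follows from the uniqueness of sinks. A basis of $G$ consists of one member of each $H_i$ that it meets in the first case, and of the coordinates of $v$ in the second. So the dimension is at most $d$. A violation test needs at most one edge query, and Theorem 2 applies.

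If the orientation is acyclic, number the vertices so that the numbers increase along edges. The sink of a subgrid then has the largest number in that subgrid. Let $w(G)$ be the pair consisting of the number of sets $H_i$ that $G$ meets and the number of its sink, taking 0 if it spans no subgrid. Ordered lexicographically, these values define an LP-type problem with the same violators, and Theorem 1 applies. □

## 7 Conclusions

In fixed dimension, the axioms of an LP-type problem suffice for a deterministic algorithm within a polylogarithmic factor of the randomized ones. Even without an objective function, the factor is $n^{o(1)}$.

The algorithms are not practical as stated. The exponent of the logarithm in our proof of Theorem 1 is $O(d\kappa\log\kappa)$, which is exponential in a polynomial of $d$. It would be interesting to make this exponent independent of $d$, and to obtain a polylogarithmic factor for violator spaces. We have not determined whether $O(n)$ violation tests suffice deterministically, or whether some fixed dimension admits a superlinear lower bound.
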